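# A Distributed Asynchronous Newton-Type Algorithm with an Optimal Linear Rate for Arbitrary Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized consensus problem, in which $n$ agents with scalar decision variables are activated at random and communicate with their neighbors. Mansoori and Wei proved that asynchronous network Newton converges linearly on this problem when the local objectives are smooth and strongly convex. Their exponent tends to zero with the penalty parameter and deteriorates with the condition number. We give an algorithm that converges linearly for arbitrary convex local objectives, with an exponent that does not depend on the objectives or on the penalty parameter. On networks of bounded degree the exponent is of order $\pi\sqrt\gamma/\log n$, where $\pi$ is the smallest activation probability and $\gamma$ is the spectral gap. We prove that this order is optimal, including the logarithm. General networks cost one further factor, logarithmic in the maximum degree. A message consists of two real numbers and a counter.

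**Index Terms.** Distributed optimization, asynchronous algorithms, Newton-type methods, nonsmooth optimization, lower bounds.

## I. Introduction

In many estimation and learning tasks, the data are held by agents that can exchange only short messages with nearby agents. A standard formulation gives each agent a variable and a convex cost, and adds a quadratic penalty for disagreement between neighbors. A parameter $\alpha>0$ weighs the costs against the penalty. For small $\alpha$ this problem approximates consensus optimization [2], [3], and for general $\alpha$ it is Laplacian-regularized minimization [4].

When there is no common clock, the agents act at random times. The guarantees known in this setting become weak when $\alpha$ is small and the costs are badly conditioned. In this paper we show that neither effect is intrinsic. A linear rate determined by the network and the activation probabilities is attainable for all convex costs, and we identify the best such rate.

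### A. Related Work

In this discussion, $m$ and $M$ are lower and upper bounds on the second derivatives of the costs, and $\kappa=M/m$. The number $\mu\le1$ is a normalized version of $\alpha m$, defined in (4).

The closest work is that of Mansoori and Wei [1], who gave an asynchronous version of network Newton [2]. They proved almost sure convergence and a global linear rate in expectation [1, Thms. IV.7 and IV.8], with exponent at most $\pi\mu$. They also described a transient quadratic phase, after which their guarantee is linear again.

A second group of methods is first order. Asynchronous fixed point and primal-dual schemes that tolerate delays are studied in [5]–[7]. With uniform activation, accelerated coordinate descent has an exponent of order $\pi\sqrt\mu$, given a shared iteration counter or clock [8], [9]. For synchronous networks, Sadiev et al. [10] solve the penalized problem in $\widetilde O(\min\{\mu^{-1/2},\sqrt{\kappa/\gamma}\})$ rounds. They also give lower bounds for first order methods with high dimensional local variables. Corresponding results for exact consensus appear in [11] for smooth costs and in [12] for nonsmooth costs, where the rate is sublinear.

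Second order methods include asynchronous Newton-Raphson consensus [13], adaptive Newton methods based on finite-time consensus [14], and recent regularized Newton methods [15], [16]. Their guarantees depend on regularity constants of the costs.

Finally, special costs have been treated with graph algorithms. Laplacian linear systems can be solved in $n^{o(1)}(\sqrt n+D)$ synchronous rounds per digit, where $D$ is the diameter [17]. Laplacian quadratics with nonnegativity constraints can be minimized centrally in nearly linear time [18], or with $\widetilde O(n^{1/3})$ linear systems [19].

### B. Our Contribution

We strengthen the global convergence theorem of [1], for the same problem and the same activation model. Suppose only that the costs are convex and that a minimizer lies in $[-R,R]^n$. Our iterates converge to a minimizer $x^\infty$ and satisfy

$$
\mathbb E\|x(t)-x^\infty\|_\infty^2\le10R^2e^{-\beta t},\qquad
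\beta=\frac{c\,\pi\sqrt{\max\{\gamma,\mu\}}}{\ln(2n)\,\ln(2d_{\max}+2)} .
$$

Here $c>0$ is an absolute constant, $d_{\max}$ is the maximum degree, and $\mu=0$ is allowed (Theorem IV.8). Differentiability, strong convexity and bounded curvature are all removed. To our knowledge, no earlier method with short messages, synchronous or asynchronous, has a linear rate on this problem that is uniform over all convex costs. Theorem IV.10 gives a matching lower bound on networks of degree three, even for quadratic costs and unlimited messages.

For exact consensus on one scalar, bisection gives such uniformity at once. The penalized problem has $n$ coupled unknowns, and we need two further ideas.

1. Two subgradients per agent define a quadratic model on a box, whose solution shrinks all $n$ uncertainty intervals together.
2. The model can be badly conditioned along the consensus direction. A constant number of well conditioned auxiliary problems locates its solution at half of the agents. Fixing those agents makes the remaining problem well conditioned.

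Several ingredients are borrowed. Solving coarse models on shrinking boxes is the proximity-scaling principle of Hochbaum and Shanthikumar [20], and box-constrained Newton steps are used in [21]. The comparison arguments come from the theory of M-functions [22]. We also use restarted FISTA [23], Chebyshev gossip [11], and Awerbuch's local synchronizer [24], whose slowdown under random timing was studied in [25].

Section II states the problem and Section III presents the algorithm. Section IV proves the upper and lower bounds. Section V compares rates, and Section VI concludes.

**Basic Notation and Notions.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. We write $\bar y=\mathbf 1'y/n$, $Jy=y-\bar y\mathbf 1$, and $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$. Vector inequalities hold componentwise, and $\partial$ denotes the subdifferential. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

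## II. Problem Formulation

Consider a connected undirected graph on $n\ge2$ agents, with neighbor sets $\mathcal N_i$, maximum degree $d_{\max}$ and diameter $D$. Let $W$ be symmetric and nonnegative with $W\mathbf 1=\mathbf 1$. For $i\ne j$, we have $W_{ij}>0$ exactly when $j\in\mathcal N_i$. The problem of [1] is

$$
\min_{x\in\mathbb R^n}\ F(x)=\tfrac12x'(I-W)x+\alpha\sum_{i=1}^nf_i(x_i). \tag{1}
$$

We normalize it by setting

$$
s=\max_i(1-W_{ii}),\qquad A=\frac{I-W}{2s},\qquad \varphi_i=\frac{\alpha f_i}{2s}.
$$

Let $\gamma\in(0,1]$ be the second smallest eigenvalue of $A$. For every $y$,

$$
(Ay)_i=\sum_{j\in\mathcal N_i}|A_{ij}|(y_i-y_j),\qquad \gamma\|Jy\|^2\le y'Ay\le\|y\|^2 . \tag{2}
$$

**Assumption 1 (Convexity).** Each $f_i:\mathbb R\to\mathbb R$ is convex. A number $R>0$ is known such that (1) has a minimizer in $[-R,R]^n$.

**Assumption 2 (Activation).** At each iteration $t=1,2,\dots$, one agent is active. It is agent $i$ with probability $p_i\ge\pi>0$, independently of the past. The active agent reads its buffer, computes, and broadcasts to the buffers of its neighbors before the next iteration.

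Agent $i$ can evaluate a fixed selection $g_i(\xi)\in\partial\varphi_i(\xi)$. A point $x^*$ is a minimizer exactly when there are $g_i^*\in\partial\varphi_i(x_i^*)$ with

$$
Ax^*+g^*=0,\qquad\text{and then}\qquad \mathbf 1'g^*=0. \tag{3}
$$

Strong convexity is optional. Let $m\ge0$ be a known number such that every $f_i(\xi)-m\xi^2/2$ is convex. The choice $m=0$ is always valid. Define

$$
\mu=\min\Big\{1,\frac{\alpha m}{2s}\Big\},\qquad \sigma=\max\{\gamma,\mu\},\qquad
\nu=\begin{cases}\mu,&\mu\ge\gamma,\\0,&\mu<\gamma.\end{cases} \tag{4}
$$

The assumptions of [1] imply Assumption 1 for any positive $R\ge\max_i|f_i'(0)|/m$. Indeed, each $f_i$ then has its minimizer in $[-R,R]$, so clipping $x$ to $[-R,R]^n$ increases neither term of $F$.

As in [1], some global information is distributed beforehand. Our agents know $n,s,\gamma,\alpha,m$ and $R$. If $\nu=0$, each also knows its parent and children in a breadth-first spanning tree. Arithmetic is exact.

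**Remark 1.** The theorems of [1] are stated and proved for scalar $x_i$, with a remark that they extend to vectors. Our proofs use the ordering of the real line, and we make no claim for vector variables.

## III. Asynchronous Box-Newton Method

We first describe the method in *rounds*. In a round, each agent reads its neighbors' previous messages, computes, and posts one real number. Section III-C implements the rounds without a common clock.

### A. Approximation of the Newton Step

Suppose that $x$ is within distance $r$ of a minimizer in the maximum norm, and let $\eta=r/4$. Agent $i$ computes

$$
u_i=\frac{(Ax)_i+g_i(x_i+2\eta)}{\eta}-2\nu,\qquad
l_i=\frac{(Ax)_i+g_i(x_i-2\eta)}{\eta}+2\nu . \tag{5}
$$

Since $\varphi_i$ is $\nu$-strongly convex, $l_i\le u_i$. Our model for the step $\eta e$ is

$$
Q(e)=\tfrac12e'(A+\nu I)e+\sum_ih_i(e_i),\qquad
h_i(\xi)=\begin{cases}\frac{u_i+l_i}{2}\xi+\frac{u_i-l_i}{4}\xi^2,&|\xi|\le1,\\+\infty,&|\xi|>1.\end{cases} \tag{6}
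$$

This is a Newton model on a box. It keeps the network part of the Hessian exactly and replaces the local curvature by an enlarged secant slope.

We call $e$ an *$\omega$-point* if $\omega\mathbf 1\in\partial Q(e)$. The $0$-points are the minimizers of $Q$, and they exist because the box is compact.

> **Algorithm 1: Box-Newton stages**
>
> Set $x^0=0$. For $k=0,1,\dots$:
>
> 1. Form $Q$ with $x=x^k$ and $r=r_k=(7/8)^kR$.
> 2. Obtain $\hat e$ from Algorithm 2 and set $y=x+\eta\hat e$.
> 3. If $\nu>0$, set $x^{k+1}=y$.
> 4. If $\nu=0$, compute $\Sigma^\pm=\sum_ig_i(y_i\pm\frac{13}4\eta)$. If $\Sigma^+<0$, set $x^{k+1}=x+\eta\mathbf 1$. Otherwise, if $\Sigma^->0$, set $x^{k+1}=x-\eta\mathbf 1$. Otherwise set $x^{k+1}=y$.

Sums over agents are computed exactly, by passing partial sums up the tree and the total back down. All agents therefore take the same branch.

### B. Distributed Solution of the Model

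Fix the parameters

$$
\zeta=\frac1{100n},\qquad K=\big\lceil4\ln(1100\,n^{3/2})\big\rceil,\qquad N=\big\lceil60/\sqrt\sigma\,\big\rceil .
$$

For $\Psi(e)=\frac12e'Ae+\sum_i\psi_i(e_i)$, let $\operatorname{Block}(\Psi,e^0)$ be the output $e^N$ of the following FISTA iteration, started with $y^1=e^0$ and $\theta_1=1$:

$$
e_i^j=\operatorname{prox}_{\psi_i}\big(y_i^j-(Ay^j)_i\big),\quad
\theta_{j+1}=\frac{1+\sqrt{1+4\theta_j^2}}2,\quad
y^{j+1}=e^j+\frac{\theta_j-1}{\theta_{j+1}}(e^j-e^{j-1}).
$$

In every use below, $\psi_i$ is a convex quadratic restricted to $[-1,1]$ or to one point of that interval. Its proximal map is an affine map followed by clipping.

Let $T_j$ be the Chebyshev polynomial of degree $j$, and put

$$
q_j(\xi)=\frac{T_j\big((2+\gamma-2\xi)/(2-\gamma)\big)}{T_j\big((2+\gamma)/(2-\gamma)\big)},\qquad
G=I-q_{\lceil4/\sqrt\gamma\rceil}(A).
$$

The three-term recurrence applies $G$ in $O(\gamma^{-1/2})$ rounds.

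When $\nu=0$, we use a routine $\operatorname{Level}(z)$, for $z\in\mathbb R$. It starts from $e^0=v^0=0$, iterates

$$
e^{j+1}=\operatorname{Block}\Big(Q+\frac\gamma2\|\cdot-v^j-z\mathbf 1\|^2,\ e^j\Big),\qquad
v^{j+1}=v^j+G(e^{j+1}-v^j), \tag{7}
$$

and returns $\hat e(z)=e^K$ and $\hat\chi(z)=z-\mathbf 1'e^K/n$. Since $e^K\in[-1,1]^n$, we have $\hat\chi(-2)<0<\hat\chi(2)$.

> **Algorithm 2: Solution of the model**
>
> 1. If $\nu>0$, apply Block to $Q$ successively $K$ times, starting from $0$, and return the result.
> 2. Run Level at $-2$ and $2$, followed by seven bisection steps. This gives $z^-$ and $z^+=z^-+\frac1{32}$ with $\hat\chi(z^-)\le0<\hat\chi(z^+)$.
> 3. If $|\hat\chi(z)|\le\zeta$ for some $z\in\{z^-,z^+\}$, return $\hat e(z)$ for the smallest such $z$.
> 4. Let $S=\{i:\hat e_i(z^+)-\hat e_i(z^-)\le\frac1{16}+2\zeta\}$. Let $Q_S$ be $Q$ with the added constraints $e_i=\hat e_i(z^-)$ for $i\in S$.
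> 5. Apply Block to $Q_S$ successively $K$ times, starting from $0$, and return the result.

Each agent decides locally whether it belongs to $S$. We pad the stages with empty rounds so that they all have the same length $T$.

### C. Asynchronous Implementation

Agent $i$ stores the number $c_i$ of rounds it has completed. For each neighbor, its buffer keeps the received packet with the largest counter. All counters start at zero.

> **Algorithm 3: Action of the active agent $i$**
>
> 1. If every buffered counter is at least $c_i$, execute round $c_i+1$ using the neighbors' messages from round $c_i$, and increase $c_i$ by one.
> 2. Broadcast $c_i$ and the messages of the last two completed rounds.

The estimate of agent $i$ after iteration $t$ is $x_i(t)=x_i^{\lfloor c_i/T\rfloor}$. An active agent makes no progress if one of its neighbors is behind. Our iteration counts include these activations.

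An activation takes $O(|\mathcal N_i|)$ operations, and agent $i$ stores $O(|\mathcal N_i|)$ numbers. Each agent evaluates at most four subgradients in an entire stage.

## IV. Convergence Analysis

Section IV-A records two standard facts. Section IV-B proves convergence and the global linear rate, and Section IV-C proves the lower bound.

### A. Preliminaries

**Lemma IV.1.** Let the $\psi_i$ be closed, proper and convex. Suppose that $\Psi$ has a minimizer $e^\circ$ with $\Psi(e)-\Psi(e^\circ)\ge\frac\sigma4\|e-e^\circ\|^2$ for all $e$. Then, for every $e^0$,

$$
\|\operatorname{Block}(\Psi,e^0)-e^\circ\|\le\tfrac1{20}\|e^0-e^\circ\|.
$$

*Proof.* The smooth part of $\Psi$ is convex with a $1$-Lipschitz gradient. In this situation the FISTA theorem [23] states that

$$
\Psi(e^N)-\Psi(e^\circ)\le\frac{2\|e^0-e^\circ\|^2}{(N+1)^2}.
$$

The distance to $e^\circ$ is therefore multiplied by at most $\sqrt{8/\sigma}/(N+1)\le1/20$. ∎

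The diameter bound in the next lemma follows the argument of [26].

**Lemma IV.2.** The matrix $G$ is symmetric, $G\mathbf 1=0$, and $\|G-J\|\le1/20$. Moreover, $D\le\lceil\ln(4n)/\sqrt\gamma\,\rceil$.

*Proof.* We have $q_j(0)=1$. On $[\gamma,2]$, the standard Chebyshev estimate gives

$$
|q_j|\le2\bigg(\frac{1-\sqrt{\gamma/2}}{1+\sqrt{\gamma/2}}\bigg)^j\le2\exp(-j\sqrt\gamma).
$$

Hence $\|q_j(A)-\mathbf 1\mathbf 1'/n\|\le2\exp(-j\sqrt\gamma)$, which proves the claims on $G$. For $j=\lceil\ln(4n)/\sqrt\gamma\rceil$, every entry of $q_j(A)$ is at least $1/(2n)$. An entry indexed by two agents at distance greater than $j$ would be zero. ∎

### B. Convergence of the Asynchronous Box-Newton Algorithm

We begin with Algorithm 2. When $\nu=0$, define

$$
e(z)=\arg\min_e\Big\{Q(e)+\frac{\gamma n}2(\bar e-z)^2\Big\},\qquad \chi(z)=z-\mathbf 1'e(z)/n .
$$

The function in braces is $\gamma$-strongly convex by (2). Its optimality condition says that $e(z)$ is an $\omega$-point with $\omega=\gamma\chi(z)$.

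**Lemma IV.3.** If $\nu=0$, then $\|\hat e(z)-e(z)\|\le\zeta$ and $|\hat\chi(z)-\chi(z)|\le\zeta$.

*Proof.* Let $P(v)$ be the minimizer of $Q+\frac\gamma2\|\cdot-v-z\mathbf 1\|^2$, and let $v^\circ=Je(z)$. Comparing optimality conditions shows that $P(v^\circ)=e(z)$. For the iterates (7), put

$$
\delta=v^j-v^\circ,\qquad d=P(v^j)-e(z),\qquad a_j=\|e^j-e(z)\|,\qquad b_j=\|\delta\|.
$$

Since $\mathbf 1'G=0$, we have $\mathbf 1'\delta=0$. Subtract the optimality conditions for $P(v^j)$ and $P(v^\circ)$, and take the inner product with $d$. Monotonicity of the $\partial h_i$ gives

$$
d'Ad+\gamma\|d\|^2\le\gamma\,d'\delta=\gamma\,(Jd)'\delta .
$$

By (2), $\|Jd\|^2+\|d\|^2\le\|Jd\|\,b_j$. Therefore $\|d\|\le b_j$ and $\|Jd\|\le b_j/2$.

Let $\xi=e^{j+1}-P(v^j)$. Since $\sigma=\gamma$, Lemma IV.1 gives $\|\xi\|\le(a_j+b_j)/20$. Also $G(e(z)-v^\circ)=0$, so

$$
v^{j+1}-v^\circ=(J-G)\delta+G(Jd+\xi).
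$$

By Lemma IV.2,

$$
a_{j+1}\le b_j+\frac{a_j+b_j}{20},\qquad
b_{j+1}\le\frac{b_j}{20}+\frac{21}{20}\Big(\frac{b_j}2+\frac{a_j+b_j}{20}\Big).
$$

It follows that

$$
a_{j+1}+10b_{j+1}\le0.575\,a_j+7.325\,b_j\le\tfrac34(a_j+10b_j).
$$

As $a_0,b_0\le\sqrt n$, we obtain $a_K\le11\sqrt n\,(3/4)^K\le\zeta$. The second claim follows by averaging. ∎

**Lemma IV.4.** Algorithm 2 returns $\hat e\in[-1,1]^n$ such that $\|\hat e-e\|_\infty\le1/12$ for some $\omega$-point $e$. Here $\omega=0$ if $\nu>0$, and $|\omega|\le\gamma/(24n)$ if $\nu=0$. A stage of Algorithm 1 can be completed in

$$
T=O\big(\ln(2n)/\sqrt\sigma\big)
$$

rounds.

*Proof.* If $\nu>0$, then $Q$ is $\sigma$-strongly convex. By Lemma IV.1, the output is within $20^{-K}\sqrt n\le\zeta$ of its minimizer.

Now let $\nu=0$. If the algorithm returns in step 3, Lemma IV.3 gives the claim with $e=e(z)$ and $|\omega|\le2\gamma\zeta$. Otherwise that lemma gives

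$$
\chi(z^-)<0<\chi(z^+). \tag{8}
$$

Fix a $0$-point $e^\circ$. We show that the output of step 5 is close to it.

*The solution is bracketed.* If $e$ is an $\omega$-point, $\tilde e$ is an $\tilde\omega$-point and $\omega<\tilde\omega$, then $e\le\tilde e$. Otherwise $e-\tilde e$ has a positive maximum at some $i$. There $(A(e-\tilde e))_i\ge0$ by (2), and monotonicity of $\partial h_i$ gives $\omega\ge\tilde\omega$, a contradiction. Thus (8) implies

$$
e(z^-)\le e^\circ\le e(z^+).
$$

*The bracket is narrow at half of the agents.* The nonnegative vector $e(z^+)-e(z^-)$ has mean

$$
z^+-z^--\chi(z^+)+\chi(z^-)<\tfrac1{32}.
$$

At least $n/2$ of its entries are therefore at most $1/16$. By Lemma IV.3, $|S|\ge n/2$ and

$$
|\hat e_i(z^-)-e_i^\circ|\le\tfrac1{16}+3\zeta\qquad(i\in S). \tag{9}
$$

*The restricted problem is well conditioned.* A difference $d$ of two points in the domain of $Q_S$ vanishes on $S$. By the Cauchy-Schwarz inequality, $(\mathbf 1'd)^2\le\frac n2\|d\|^2$. Hence

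$$
d'Ad\ge\gamma\|Jd\|^2\ge\tfrac\gamma2\|d\|^2 .
$$

So $Q_S$ is $\gamma/2$-strongly convex. By Lemma IV.1, the output is within $\zeta$ of the minimizer $e^S$ of $Q_S$.

*The restriction causes little error.* Let $d=e^S-e^\circ$, and suppose that $\max_id_i>\frac1{16}+3\zeta$. By (9), every maximizing index $i$ lies outside $S$. At such an index, the two optimality conditions and $e_i^S>e_i^\circ$ give $(Ad)_i\le0$. By (2), every neighbor of $i$ is then a maximizing index. Connectivity makes every index maximizing, which contradicts $S\neq\emptyset$. The same argument applies to $-d$. Consequently

$$
\|\hat e-e^\circ\|_\infty\le\tfrac1{16}+4\zeta\le\tfrac1{16}+\tfrac1{50}<\tfrac1{12}.
$$

*Number of rounds.* A stage uses $O(K)$ calls of Block, each taking $O(\sigma^{-1/2})$ rounds. If $\nu=0$, so that $\sigma=\gamma$, it also uses $O(K)$ products with $G$ and $O(1)$ sums over the tree. By Lemma IV.2, each sum takes $O(\ln(2n)/\sqrt\gamma)$ rounds. ∎

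We next relate the model to problem (1).

**Lemma IV.5.** Let $x^*$ be a minimizer with $\|x^*-x\|_\infty\le r$, and let $e$ be the $\omega$-point of Lemma IV.4. Put $e^*=(x^*-x)/\eta$ and $w=e^*-e$.

(a) If $\nu>0$, then $\|w\|_\infty\le3$.

(b) If $\nu=0$ and $\max_iw_i>3+\frac1{12}$, then $\min_iw_i>3$ and $\operatorname{osc}(w)\le\frac1{12}$. The same statement holds for $-w$.

*Proof.* Suppose that $w_i>3$. Since $|e_i^*|\le4$ and $|e_i|\le1$, we have $e_i^*>2$ and $e_i<1$. The first inequality gives

$$
g_i^*\ge g_i(x_i+2\eta)+\nu\eta(e_i^*-2).
$$

With (3) and (5), this yields $((A+\nu I)e^*)_i\le-u_i$. Because $e_i<1$, every element of $\partial h_i(e_i)$ is at most $u_i$, so $((A+\nu I)e)_i\ge\omega-u_i$. Subtracting,

$$
((A+\nu I)w)_i\le|\omega|\qquad\text{whenever }w_i>3. \tag{10}
$$

Using $l_i$ in place of $u_i$ proves (10) for $-w$.

(a) At a maximum of $w$ exceeding $3$, the left side of (10) is positive by (2), whereas $\omega=0$. The same holds for $-w$.

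(b) Let $v_i=\max\{w_i-3,0\}$. If $w_i>3$, then $(Av)_i\le(Aw)_i\le|\omega|$. Otherwise $v_i=0$ and $(Av)_i\le0$. With $b=\operatorname{osc}(v)$, it follows that

$$
\tfrac\gamma2b^2\le\gamma\|Jv\|^2\le v'Av=\sum_i\big(v_i-\min_jv_j\big)(Av)_i\le nb|\omega| .
$$

Thus $b\le2n|\omega|/\gamma\le1/12$. Since $\max_iv_i>1/12$, every $v_i$ is positive. Hence $v=w-3\cdot\mathbf 1$, and both conclusions follow. The proof for $-w$ is identical. ∎

The model step can therefore fail only through an almost constant error vector. Step 4 of Algorithm 1 deals with this case.

**Lemma IV.6.** Suppose that $x^k$ is within $r_k$ of a minimizer in the maximum norm. Then $x^{k+1}$ is within $r_{k+1}$ of a minimizer, and $\|x^{k+1}-x^k\|_\infty\le r_k/4$.

*Proof.* The bound on the step is immediate. Note that $r_{k+1}=\frac72\eta$. In the notation of Lemma IV.5, let $\hat w=(x^*-y)/\eta$, so that $\|\hat w-w\|_\infty\le1/12$. If $\nu>0$, part (a) proves the claim. Assume that $\nu=0$.

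Suppose that $\Sigma^+<0$. Since $\mathbf 1'g^*=0$, some $i$ has $g_i(y_i+\frac{13}4\eta)<g_i^*$. Monotonicity gives $\hat w_i\ge13/4$, and hence $w_i>3+\frac1{12}$. By part (b), $w_j>3$ for all $j$, so $2<e_j^*\le4$ for all $j$. Thus $x+\eta\mathbf 1$ is within $3\eta$ of $x^*$. The case $\Sigma^->0$ is symmetric.

Now suppose that $\Sigma^+\ge0\ge\Sigma^-$, so that $x^{k+1}=y$. If $\|\hat w\|_\infty\le7/2$, we are done. Otherwise we may assume by symmetry that $\max_i\hat w_i>7/2$. Part (b) gives $\operatorname{osc}(\hat w)\le1/4$, and so $\min_i\hat w_i>13/4$. Therefore

$$
g_i\big(y_i+\tfrac{13}4\eta\big)\le g_i^*\qquad\text{for all }i .
$$

The left sides sum to $\Sigma^+\ge0$ and the right sides sum to zero, so equality holds for every $i$. By convexity, $g_i^*$ is a subgradient of $\varphi_i$ throughout $[y_i+\frac{13}4\eta,\,x_i^*]$. By (3) and $A\mathbf 1=0$, the point

$$
x^{**}=x^*-\eta\big(\min_i\hat w_i-\tfrac{13}4\big)\mathbf 1
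$$

is also a minimizer. All entries of $(x^{**}-y)/\eta$ lie in $[\frac{13}4,\frac72]$. ∎

**Theorem IV.7.** Under Assumption 1, there is a minimizer $x^\infty$ of (1), independent of the activation sequence, such that

$$
\|x^k-x^\infty\|_\infty\le2R\,(7/8)^k\qquad(k\ge0). \tag{11}
$$

The estimates $x(t)$ converge to $x^\infty$ whenever every agent is active infinitely often, and hence almost surely under Assumption 2. This remains true with arbitrary delays and packet losses, provided that each link delivers infinitely many packets in each direction.

*Proof.* By Lemma IV.6 and induction, $x^k$ is within $r_k$ of the closed set of minimizers. The steps from stage $k$ onward have total length at most $\sum_{j\ge k}r_j/4=2r_k$. This proves (11).

In Algorithm 3, neighbors always satisfy $c_j\le c_i+1$. A packet from $j$ with counter at least $c_i$ therefore contains the message of round $c_i$. So the agents reproduce the rounds of Algorithm 1 exactly.

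Suppose that some counter stays bounded, and choose an agent $i$ whose final counter is smallest. Eventually it holds a packet from each neighbor with a counter at least as large as its own. It then advances at its next activation, a contradiction. All counters tend to infinity, and (11) gives convergence. ∎

We can now prove the main result.

**Theorem IV.8.** There is an absolute constant $c>0$ such that, under Assumptions 1 and 2, for every $\alpha>0$ and every $t\ge0$,

$$
\mathbb E\|x(t)-x^\infty\|_\infty^2\le10R^2\exp(-\beta t),\qquad
\beta=\frac{c\,\pi\sqrt{\max\{\gamma,\mu\}}}{\ln(2n)\,\ln(2d_{\max}+2)} . \tag{12}
$$

*Proof.* Let $\tau_i(j)$ be the iteration at which agent $i$ completes round $j$, with $\tau_i(0)=0$. It is the first activation of $i$ after the stopping time

$$
\max_{v\in\mathcal N_i\cup\{i\}}\tau_v(j-1).
$$

The additional wait $Y$ is geometric with parameter $p_i$ and is independent of the history up to that time. For $a=(1-\pi/2)^{-1}$,

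$$
\mathbb E\,a^Y=\frac{p_i}{p_i-\pi/2}\le2 .
$$

Bounding a maximum by a sum gives

$$
\mathbb E\,a^{\tau_i(j)}\le2\sum_{v\in\mathcal N_i\cup\{i\}}\mathbb E\,a^{\tau_v(j-1)},
$$

so $\mathbb E\,a^{\tau_i(j)}\le(2d_{\max}+2)^j$ by induction.

Put $B=T\ln(2d_{\max}+2)+\ln n$. For $k\ge1$, Markov's inequality and a union bound give

$$
\Pr\Big(\max_i\tau_i(kT)>t\Big)\le n(2d_{\max}+2)^{kT}a^{-t}\le\exp(kB-\pi t/2).
$$

Take $k=\lfloor\pi t/(4B)\rfloor$. The probability is then at most $\exp(-\pi t/4)$. This also holds when $k=0$, because the event is empty.

By (11), the error is always at most $2R$. It is at most $2R(7/8)^k$ once all agents have completed $k$ stages. Since $2\ln(8/7)>1/4$ and $B\ge1$,

$$
\mathbb E\|x(t)-x^\infty\|_\infty^2
\le4R^2\Big[\big(\tfrac78\big)^{2k}+\exp\big(-\tfrac{\pi t}4\big)\Big]
\le4R^2\Big(\frac{64}{49}+1\Big)\exp\Big(-\frac{\pi t}{16B}\Big).
$$

The prefactor is less than $10R^2$. Lemma IV.4 gives $B=O(\ln(2n)\ln(2d_{\max}+2)/\sqrt\sigma)$, which proves (12). ∎

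**Remark 2 (Function values and oracle calls).** All estimates lie in $[-2R,2R]^n$, where $F$ is Lipschitz. Hence $\mathbb E[F(x(t))-F(x^\infty)]$ decays with exponent at least $\beta/2$. If $f_i''\le M$, as in [1], Taylor's theorem gives

$$
\mathbb E[F(x(t))-F(x^\infty)]\le5n(2s+\alpha M)R^2\exp(-\beta t).
$$

By (11), accuracy $\epsilon\le R$ requires only $O(\ln(2R/\epsilon))$ subgradient evaluations per agent, on every network.

**Remark 3 (The degree factor).** In [1], the neighbors of the active agent also compute and broadcast. If they are allowed to run Algorithm 3 as well, the same proof holds with $\pi$ replaced by $\min_i\sum_{j\in\mathcal N_i\cup\{i\}}p_j$. This absorbs the factor $\ln(2d_{\max}+2)$ whenever the minimum degree is $\Omega(\ln d_{\max})$, for example on all regular graphs.

**Remark 4 (Superlinear rates).** Consider any method in which an agent changes its estimate only when it is active. This includes [1] and Algorithm 3. Agent $i$ is inactive throughout the first $t$ iterations with probability $(1-p_i)^t$, so

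$$
\mathbb E\|x(t)-x^*\|_\infty\ge(1-p_i)^t|x_i(0)-x_i^*|.
$$

Unless the method starts at $x^*$, its expected error cannot converge superlinearly. A quadratic phase in expectation is necessarily transient, which is why we concentrate on the global exponent.

### C. Optimality of the Rate

For the lower bound we allow a much larger class of methods. In a *local method*, all agents within two hops of the active agent may pool everything they know at each iteration. Initially, each agent may know the network, all parameters, and the complete cost functions of the agents within two hops. Memory and computation are unlimited. Shared random bits and knowledge of the activation sequence are permitted. Both Algorithm 3 and the method of [1] are local.

We use subdivided expanders, a standard example for which the diameter bound in Lemma IV.2 is tight.

**Lemma IV.9.** For every sufficiently large even $k$ and every integer $1\le\ell\le k$, there is a network with

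$$
d_{\max}=3,\qquad n=\Theta(k\ell),\qquad \gamma=\Theta(\ell^{-2}),\qquad D=\Theta\big(\ln(2n)/\sqrt\gamma\big),
$$

and with $W_{ii}\in\{\frac14,\frac12\}$ for all $i$.

*Proof.* There is an absolute constant $a>0$ such that, for all large even $k$, some $3$-regular graph $H$ on $k$ vertices has second Laplacian eigenvalue at least $a$ [27]. Replace each edge of $H$ by a path of $\ell$ edges. Let $\mathcal L$ be the Laplacian of the resulting graph, and set $W=I-\mathcal L/4$. Then $A=\mathcal L/6$ and $k\ell\le n\le\frac32k\ell$.

Given $y\in\mathbb R^n$, let $E=y'\mathcal Ly$. Let $E_{uv}$ be the part of $E$ on the path that replaces the edge $uv$, and let $b$ be the mean of $y$ over the vertices of $H$. Since $(y_u-y_v)^2\le\ell E_{uv}$,

$$
\sum_{u\in H}(y_u-b)^2\le\ell E/a .
$$

Each of the at most $2\ell$ vertices $i$ on that path satisfies $(y_i-b)^2\le2(y_u-b)^2+2\ell E_{uv}$. Summing over the paths gives

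$$
\|Jy\|^2\le\sum_i(y_i-b)^2\le(12/a+4)\,\ell^2E .
$$

Hence $\gamma=\Omega(\ell^{-2})$.

A ball of radius $j$ in $H$ has fewer than $3\cdot2^j$ vertices. Since $2n\le3k^2$, it follows that

$$
D\ge\ell\log_2(k/3)=\Omega(\ell\ln(2n)).
$$

Together with Lemma IV.2, these estimates give $\gamma=\Theta(\ell^{-2})$ and the stated order of $D$. ∎

Up to constant factors, these networks cover all large $n$ and all gaps $\gamma\ge1/n$.

**Theorem IV.10.** Take a network from Lemma IV.9, any $\alpha,R>0$, and any $\pi\in(0,1/n]$. There are activation probabilities with minimum $\pi$ and two instances of (1) with the following properties. Their costs are strongly convex quadratics, their minimizers lie in $[-R,R]^n$, and $\mu<\gamma$. If a local method satisfies

$$
\mathbb E\|x(t)-x^*\|_\infty^2\le CR^2\exp(-\beta t)\qquad\text{for all }t\ge0
$$

on both instances, where $C\ge1$, then

$$
\beta=O\Big(\ln(8C)\,\frac{\pi\sqrt\gamma}{\ln(2n)}\Big).
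$$

*Proof.* Choose agents $o$ and $v$ at distance $D$. Set $p_i=\pi$ for $i\ne o$ and $p_o=1-(n-1)\pi$. The two instances are

$$
f_o^\pm(\xi)=\tfrac12(\xi\mp R)^2,\qquad f_i(\xi)=\tfrac m2\xi^2\quad(i\ne o).
$$

Their minimizers are negatives of each other and lie in $[-R,R]^n$. As $m\downarrow0$ they converge to $\pm R\mathbf 1$, because the limiting quadratic is still positive definite. Fix $m\in(0,1)$ so small that $\mu<\gamma$ and $|x_v^*|\ge R/2$.

Run the method on both instances with the same activations and random bits. Let $I_0$ be the ball of radius two around $o$. At iteration $t$, form $I_t$ by adding the ball of radius two around the active agent if that ball meets $I_{t-1}$, and set $I_t=I_{t-1}$ otherwise. By induction, every agent outside $I_t$ has the same state in both runs.

Suppose that $v\in I_t$, and let $j=\lceil(D-2)/4\rceil$. Trace back the balls that enlarged the set until it reached $v$. This gives at least $j$ activations, at increasing times, whose agents form a chain starting from $o$ with consecutive distances at most four. None of these activations is of $o$, since activating $o$ adds nothing to $I_0$.

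A ball of radius four contains at most $46$ agents. A union bound over the first $j$ elements of the chain gives

$$
\Pr(v\in I_t)\le\binom tj(46\pi)^j\le\Big(\frac{126\,\pi t}j\Big)^j .
$$

At $t_0=\lfloor j/(252\pi)\rfloor$, this probability is at most $1/2$. Since $k$ is large and $1/\pi\ge n$, we have $t_0=\Omega(D/\pi)$.

On the event $v\notin I_{t_0}$, agent $v$ holds the same estimate in both runs. Its squared error, averaged over the two instances, is then at least $R^2/4$. For one of the instances, therefore,

$$
\mathbb E\|x(t_0)-x^*\|_\infty^2\ge R^2/8 .
$$

This forces $\beta\le\ln(8C)/t_0$, and Lemma IV.9 completes the proof. ∎

**Remark 5.** With $C=10$, Theorems IV.8 and IV.10 agree up to an absolute constant. The optimality is in the worst case over bounded-degree networks of given size and gap, and it concerns bounds valid for all $t$ with a constant prefactor. It does not exclude faster methods for particular networks, or faster asymptotic convergence with a larger prefactor.

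## V. Comparison of Rates

Our comparison is analytical. We report no simulations, and the constants in our algorithm have not been tuned for practical use.

With stepsize parameter $\vartheta<\min\{\frac12,2\pi(\lambda/\Lambda)^2\}$, the contraction factor in [1, Thm. IV.8] is $1-\beta_0$, where

$$
\beta_0=\frac{\alpha m\vartheta(2\pi\lambda^2-\vartheta\Lambda^2)}{\lambda\pi}.
$$

The constants of [1] satisfy $\lambda\le\Lambda$ and $\lambda\le1/(2s+\alpha M)$. Maximizing over $\vartheta$ gives $\beta_0\le\pi\alpha m\lambda^3/\Lambda^2\le\pi\mu$.

A sharper analysis of that algorithm cannot remove the factor $\mu$. To see this, let all $W_{ii}$ be equal, let $f_i(\xi)=\frac m2(\xi-1)^2$, and assume $\mu<1/2$. Taking expectations in the update of [1], started at zero, gives

$$
\mathbb E[\mathbf 1-x(t)]=\big(1-\vartheta(1-(1+\mu)^{-2})\big)^t\,\mathbf 1\ \ge\ (1-4\pi\mu)^t\,\mathbf 1 .
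$$

The table lists the guaranteed number of activations per constant-factor reduction of the error. It assumes uniform activation and bounded degree, and counts one synchronous round as $n$ activations.

| Method | Local costs | Activations |
|---|---|---|
| Asynchronous network Newton [1] | smooth, strongly convex | $\Omega(n/\mu)$ |
| Accelerated coordinate descent [8] | strongly convex, proximal oracle | $O(n/\sqrt\mu)$ |
| Synchronous accelerated methods [10] | smooth, strongly convex | $\widetilde O\big(n\min\{\mu^{-1/2},\sqrt{\kappa/\gamma}\}\big)$ |
| Theorem IV.8 | convex | $O\big(n\min\{\mu^{-1/2},\gamma^{-1/2}\}\ln(2n)\big)$ |

When $\mu\ge\gamma$ or $\kappa$ is bounded, our bound matches the best earlier entry up to logarithmic factors. On a fixed network, all three earlier entries diverge as $\mu\to0$ and $\kappa\to\infty$, while ours stays bounded.

## VI. Conclusion

The scalar penalized consensus problem can be solved under random activations, with short messages, at a global linear rate that is uniform over all convex costs and all penalty parameters. On bounded-degree networks, the optimal worst-case exponent has order $\pi\sqrt\gamma/\log n$. Two questions remain: whether the logarithmic degree factor can be removed on every network, and what the optimal rate is for local variables of a fixed dimension greater than one.
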